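# Null Hypothesis Bayesian Response-Adaptive Randomization under Time Trends: A Sharp Threshold at Three Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Response-adaptive randomization (RAR) shifts allocation toward treatments that appear effective, but it can also react to noise and to drift in the patient population. Null hypothesis Bayesian RAR, due to Pawel and Held, shrinks Thompson sampling toward equal randomization. Their main theoretical result is that the randomization probabilities converge in probability to equal randomization when all outcomes follow the same normal distribution. We strengthen this to almost sure convergence at a sharp rate, under both the normal and the binomial model. We then let the outcomes be an arbitrary sequence that is unaffected by treatment. With $K$ treatments, a control, uniform priors and a burn-in of $b$ patients, the worst-case probability of non-convergence over all binary sequences is $b^{-(K-1)/2+o(1)}$ for $K\ge2$ and exactly one for $K=1$. The same holds for the total variation distance between the entire trial and an equally randomized trial. With three or more groups, unadjusted Wald tests keep their asymptotic level under time trends. With two groups, every increasing linear trend can lock the trial in on an ineffective treatment. A moment prior removes this defect.

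## 1 Introduction

In response-adaptive randomization (RAR), the outcomes of earlier patients determine the allocation probabilities of later ones (Robertson et al., 2023). The best-known example is Thompson sampling (Thompson, 1933). When the best treatments are equally effective, its allocation proportions stay random in the limit, and the usual normal approximations fail (Kalvit and Zeevi, 2021; Han, 2026).

Several modifications restore stability. Halder et al. (2025) and Yan and Zhong (2026) inflate the posterior variance or add an optimism bonus. This balances the allocation among the best groups, but multiplies the number of patients on inferior treatments by a diverging factor. Pawel and Held (2026) instead give positive prior probability to the hypothesis that all groups are equal. Under this hypothesis and a normal model, they obtain convergence in probability to equal randomization. They leave the binomial model and time trends open, and support convergence under the alternative by simulation only.

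These stability results assume that the outcome distributions do not change during the trial. Time trends are a central objection to RAR, because a group that is favored while outcomes improve will look better than it is (Thall et al., 2015; Villar et al., 2018). Asymptotic theory with heterogeneous responses exists for biased coin designs (Duan and Hu, 2009). The usual remedies are stratification by period (Karrison et al., 2003), randomization tests (Simon and Simon, 2011), inverse probability weighting (Sengupta et al., 2025; Li and Zhao, 2026), and modeling the trend (Qin and Russo, 2022). It is natural to ask whether a Bayesian design that ignores trends can be protected against them by its prior alone.

In this paper, we show that for the design of Pawel and Held the answer depends on the number of groups. We first prove almost sure convergence at a sharp rate in the absence of trends, which settles the binomial case. Our main result then drops the outcome model altogether. With three or more groups, the convergence holds for every binary outcome sequence outside an event of small probability, and we find the exact exponent of this probability. With two groups, the convergence can fail with probability one.

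Section 2 describes the design and treats trials without trends. Section 3 contains the main result, Section 4 considers trials with a short burn-in, and Section 5 repairs the two-group design. Section 6 discusses limitations. All proofs are in the appendices.

## 2 Null hypothesis Bayesian RAR

There are $m=K+1$ groups, labeled $0,\dots,K$, where $0$ is the control. Patient $t$ is allocated to group $A_t$ and has outcome $Y_t$. After $t$ patients, group $i$ has size $N_{i,t}$ and sample mean $\bar Y_{i,t}$, and the pooled mean is $\bar Y_t$.

The hypothesis $H_0$ states that the group means $\theta_0,\dots,\theta_K$ coincide, and $H_1$ is its complement. We assume $0<\Pr(H_0)<1$ and write $\rho=\Pr(H_1)/\Pr(H_0)$. Let $B_t$ be the Bayes factor of $H_1$ against $H_0$. Let $p_{i,t}$ be the posterior probability, given $H_1$, that group $i$ is best. Patient $t+1$ is allocated according to the probability vector
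$$
\pi_t=w_t\,p_t+(1-w_t)\,u,\qquad w_t=\frac{\rho B_t}{1+\rho B_t},\qquad u=\Big(\frac1m,\dots,\frac1m\Big).
$$
In particular, $\|\pi_t-u\|\le w_t$ in the Euclidean norm. A burn-in of length $b\ge0$ means that $w_t$ is set to zero for $t<b$.

We consider both models of Pawel and Held.

- **Normal model.** The parameter space is $\Theta=\mathbb R$. The likelihood is that of the differences $\bar Y_{i,t}-\bar Y_{0,t}$ for normal outcomes with known variance $\lambda^2$. Under $H_1$, the differences $\theta_i-\theta_0$ have a nondegenerate $K$-variate normal prior. We set $w_t=0$ while any group is empty.
- **Binomial model.** The parameter space is $\Theta=(0,1)$. The common success probability has a beta prior under $H_0$, and the $\theta_i$ have independent beta priors under $H_1$. The default is to take all these priors uniform.

The models serve to compute $\pi_t$ and need not be true. We write $d(x,\theta)$ for the Kullback–Leibler divergence of the model, which is $(x-\theta)^2/(2\lambda^2)$ or $x\log\frac x\theta+(1-x)\log\frac{1-x}{1-\theta}$.

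### 2.1 Asymptotic randomization probabilities without time trends

**Theorem 1.** *Let $K\ge1$. Suppose that the outcomes in group $i$ are independent draws from a fixed distribution with mean $\theta_i^*\in\Theta$. In the normal model, any distribution with finite variance is allowed.*

*(a) If $\theta_0^*=\dots=\theta_K^*$, then $\pi_n\to u$ almost surely. If the groups also share a variance $\sigma^2>0$, then almost surely*
$$
\limsup_{n\to\infty}\frac{\log\big(n^{K/2}\|\pi_n-u\|\big)}{\log\log n}=\omega,
$$
*where $\omega=\sigma^2/\lambda^2$ in the normal model and $\omega=1$ in the binomial model.*

*(b) If group $j$ is the unique best group, then almost surely $\pi_{j,n}\to1$ and*
$$
\frac{N_{i,n}}{\log n}\to\frac1{d(\theta_i^*,\theta_j^*)}\qquad\text{for all }i\ne j.
$$

Under a correct model, the largest deviations from equal randomization thus have size $n^{-K/2}(\log n)^{1+o(1)}$. Part (a) contains the result of Pawel and Held for mean differences. Their argument assigns the estimate its fixed-design mean and variance conditionally on the realized group sizes, which adaptive allocation does not guarantee. Our proof avoids this step.

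Under a correct model, the limit in part (b) is the constant of Lai and Robbins (1985). It also describes ordinary Gaussian Thompson sampling (Fan and Glynn, 2022; Han, 2026). Along almost every path, the null hypothesis therefore has no first-order cost in patient benefit.

## 3 Null hypothesis Bayesian RAR under arbitrary time trends

Suppose now only that the treatments have no effect, so that patient $t$ has the same outcome $y_t$ in every group. This is Fisher's sharp null hypothesis. The sequence $y=(y_1,y_2,\dots)$ is arbitrary. Random outcomes with trends, jumps or serial dependence are covered by conditioning on them.

Let $P_y^b$ be the law of the infinite allocation sequence under burn-in $b$, and let $U$ be its law under independent equal randomization. For binary outcomes, define the worst-case probability of non-convergence and the worst-case total variation distance by
$$
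\mathrm{NC}(b)=\sup_{y\in\{0,1\}^{\mathbb N}}P_y^b(\pi_n\not\to u),\qquad
\mathrm{TV}(b)=\sup_{y\in\{0,1\}^{\mathbb N}}d_{\mathrm{TV}}(P_y^b,U),
$$
where $d_{\mathrm{TV}}(P,U)=\sup_E|P(E)-U(E)|$.

**Theorem 2.** *Consider the binomial model with uniform priors.*

*(a) If $K\ge2$, then as $b\to\infty$,*
$$
\mathrm{NC}(b)=b^{-(K-1)/2+o(1)}\qquad\text{and}\qquad \mathrm{TV}(b)=b^{-(K-1)/2+o(1)}.
$$

*(b) If $K=1$, then $\mathrm{NC}(b)=\mathrm{TV}(b)=1$ for every $b$.*

The bound in part (a) does not depend on the length of the trial. Any analysis that has level $\alpha$ under equal randomization has level at most $\alpha+\mathrm{TV}(b)$ under the adaptive design. This includes analyses with interim looks and optional stopping.

The threshold has a simple heuristic explanation. The weight $w_n$ is typically of order $n^{-K/2}$, so about $n^{1-K/2}$ of the next $n$ patients are diverted to the leading group. If outcomes are improving, these patients increase its lead. For $K\ge2$ their number is negligible compared with the random imbalance of order $\sqrt n$. For $K=1$ the two have the same order, and the feedback can take over.

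### 3.1 Other priors and continuous outcomes

The upper bound holds more widely. Fix a compact interval $J\subset\Theta$ and a number $v>0$. We call $y$ *admissible from $k$* if it satisfies the following condition for all $t\ge k$.

| Model | Condition | $\beta_0$ |
|---|---|---|
| Binomial, uniform priors | none | $1$ |
| Binomial, other beta priors | $\bar y_t\in J$ | $1$ |
| Normal | $t^{-1}\sum_{j\le t}(y_j-\bar y_t)^2\le v$ | $(1+6m^2v/\lambda^2)^{-1}$ |

**Theorem 3.** *Let $K\ge2$ and $0<\beta<\beta_0$. There is a constant $C$ such that, for all $b\ge2$ and all $y$ admissible from $b$,*
$$
d_{\mathrm{TV}}(P_y^b,U)\le C\,b^{-\beta(K-1)/2}.
$$
*Outside an event of at most this probability, $\|\pi_n-u\|\le n^{-K/2+o(1)}$ as $n\to\infty$.*

## 4 Time trends in trials with a short burn-in

A long burn-in is unnecessary if the trend unfolds over the course of the trial. Consider a trial of $n$ patients with independent outcomes that do not depend on the allocations. Outcome $Y_t$ has mean $\mu_t=f(t/n)$, where $f$ maps $[0,1]$ into a compact interval $J\subset\Theta$. Outcomes are Bernoulli in the binomial model and normal with variance $\lambda^2$ in the normal model. The burn-in is fixed and may be zero.

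With $\hat\sigma_i^2$ the sample variance in group $i$, the unadjusted Wald statistics are
$$
Z_i=\frac{\bar Y_{i,n}-\bar Y_{0,n}}{\sqrt{\hat\sigma_i^2/N_{i,n}+\hat\sigma_0^2/N_{0,n}}},\qquad i=1,\dots,K.
$$

**Theorem 4.** *(a) Let $K\ge2$ and let $f$ be continuous at zero. As $n\to\infty$, we have $\pi_n\to u$ in probability, and each $Z_i$ converges in distribution to $\mathrm N(0,1)$.*

*(b) Let $K=1$ and let $f$ be Lipschitz and strictly increasing. For every $\epsilon_0\in(0,1)$ there is $c>0$ such that, for all large $n$, the following hold jointly with probability at least $c$:*

- *every patient $t>\epsilon_0n$ is allocated to the treatment;*
- *both groups have at least $cn$ patients, and $\bar Y_{1,n}-\bar Y_{0,n}\ge c$;*
- *the posterior probability $w_np_{1,n}$ that the treatment is superior, and hence also $\pi_{1,n}$, is at least $1-e^{-cn}$.*

With two groups, even convergence in probability thus fails under an arbitrarily shallow increasing linear trend. The limiting type I error rate of the Wald test is then at least $c$, however small its nominal level.

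## 5 A moment prior for two groups

The two-group design fails because evidence for $H_0$ accumulates too slowly. The moment priors of Johnson and Rossell (2010) were designed to speed up this accumulation. To obtain one, multiply the prior density under $H_1$ by
$$
Q(\theta)=\sum_{i<j}(\theta_i-\theta_j)^2
$$
and renormalize. For $K=1$ and a $\mathrm N(0,\tau^2)$ prior, this multiplies $B_t$ by $(\mu_*^2+\tau_*^2)/\tau^2$, where $\mu_*$ and $\tau_*^2$ are the usual posterior mean and variance of the effect.

**Theorem 5.** *With the moment prior, the following hold for every $K\ge1$: the almost sure convergence in Theorem 1(a), Theorem 1(b), Theorem 4(a), and Theorem 3 with $K+2$ in place of $K$ in both exponents.*

For two groups and uniform base priors, the worst-case distance from equal randomization therefore drops from one to at most $b^{-1+o(1)}$. The first-order number of patients on an inferior treatment is unchanged.

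## 6 Discussion

We have shown that the convergence of null hypothesis Bayesian RAR to equal randomization does not rest on normality. With three or more groups, it does not rest on independent or identically distributed outcomes either. With two groups, the original priors are vulnerable to trends, and a moment prior is the safer choice.

The results have limitations. Our constants are not optimized, and the constant in Theorem 4(b) may be small, so a given trial should still be assessed by simulation. The exponent for the normal model in Theorem 3 is not claimed to be sharp. Theorem 1(b) concerns sample paths and does not bound expected regret. Finally, the robustness results concern the global null hypothesis. They do not cover ties among only some of the groups, which Yan and Zhong (2026) handle for their designs in the absence of trends.

## Appendix A: Bounds for the Bayes factor

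Put $r=0$ for the original priors, $r=2$ for the moment prior, and $\kappa=K+r$. Appendices A to C treat both cases and thereby also prove Theorem 5. Positive constants $c$ and $C$ may change from line to line. They may depend on the design and on other fixed quantities, but not on $t$, $n$, $b$ or $y$. We write $\asymp$ for two-sided bounds with such constants.

Write the prior density under $H_0$ as $h$, and the prior density under $H_1$ as $\gamma(\theta)\prod_ih_i(\theta_i)$.

- In the binomial model, $h$ and the $h_i$ are beta densities, and $\gamma=1$.
- In the normal model, $h=h_i=1$, and $\gamma$ is the prior density of the differences $\theta_i-\theta_0$. Integrating out $\theta_0$ recovers the likelihood of the observed differences.

The moment prior multiplies $\gamma$ by a constant times $Q$. In all cases, $\gamma$ is bounded, continuous, positive where $Q>0$, and at most $CQ^{r/2}$. For $r=0$ it is positive everywhere.

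Define
$$
I_h(N,x)=\int_\Theta e^{-Nd(x,\theta)}h(\theta)\,\mathrm d\theta,\qquad L_t=\sum_iN_{i,t}\,d(\bar Y_{i,t},\bar Y_t).
$$
Let $\nu_{i,t}$ be the probability measure with density proportional to $e^{-N_{i,t}d(\bar Y_{i,t},\cdot)}h_i$, and let $\nu_t$ be the product of these measures. In both models,
$$
\sum_iN_{i,t}\,d(\bar Y_{i,t},x)=L_t+t\,d(\bar Y_t,x)\qquad(x\in\Theta).\tag{1}
$$
Consequently,
$$
B_t=e^{L_t}\,\frac{\prod_iI_{h_i}(N_{i,t},\bar Y_{i,t})}{I_h(t,\bar Y_t)}\int\gamma\,\mathrm d\nu_t,\qquad
p_{i,t}=\frac{\int_{\{\theta_i>\max_{j\ne i}\theta_j\}}\gamma\,\mathrm d\nu_t}{\int\gamma\,\mathrm d\nu_t}.\tag{2}
$$

The next lemma is a version of the usual Laplace approximation (Kass and Raftery, 1995) that is uniform in the group sizes. Put $N_*=\min_iN_{i,t}$ and $\psi_t=(t/\prod_iN_{i,t})^{1/2}$.

**Lemma 1.** *Suppose that $N_*\ge1$ and that all $\bar Y_{i,t}$ lie in a fixed compact interval of $\Theta$.*

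*(i) We have $B_t\le C\psi_te^{L_t}\{(1+L_t)/N_*\}^{r/2}$.*

*(ii) Let $r=0$. Then $B_t\ge c\psi_te^{L_t}$. If $\bar Y_{i,t}$ exceeds all other group means by at least $z>0$, then $1-p_{i,t}\le Ce^{-cN_*z^2}$.*

*(iii) In the normal model, and in the binomial model with uniform priors, (i) holds without any restriction on the group means provided $N_*\ge t/(2m)$.*

*Proof.* We have $d(x,\theta)\ge c(x-\theta)^2$ everywhere, and $d(x,\theta)\le C(x-\theta)^2$ on compact subsets of $\Theta^2$. The function $h$ is continuous and positive, and it is either integrable or constant. Hence $I_h(N,x)\asymp N^{-1/2}$, uniformly for real $N\ge1/2$ and $x$ in a compact set. The same holds for each $h_i$. With $N=N_{i,t}$ and $x=\bar Y_{i,t}$, it follows that
$$
\nu_{i,t}(|\theta_i-x|\ge z)\le e^{-cNz^2}\,\frac{I_{h_i}(N/2,x)}{I_{h_i}(N,x)}\le Ce^{-cNz^2}.\tag{3}
$$
In particular, $\int(\theta_i-x)^2\,\mathrm d\nu_{i,t}\le C/N$. Since also $(\bar Y_{i,t}-\bar Y_t)^2\le CL_t/N_*$, we get $\int Q\,\mathrm d\nu_t\le C(1+L_t)/N_*$. Now (2) gives (i).

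By (3), $\nu_t$ gives mass at least $1/2$ to a fixed bounded set. For $r=0$, this implies $\int\gamma\,\mathrm d\nu_t\ge c$. Both claims in (ii) then follow from (2) and (3).

For (iii), the upper bound in the normal model did not use compactness. In the binomial model with uniform priors, Stirling's formula gives
$$
I_h(N,s/N)\asymp\{(s+1)(N-s+1)/N^3\}^{1/2}\qquad(0\le s\le N).
$$
Group $0$ has no more successes and no more failures than the whole trial, and its size is at least $t/(2m)$. Thus $I_h(N_{0,t},\bar Y_{0,t})\le CI_h(t,\bar Y_t)$. Each of the other $K$ factors in (2) is at most $Ct^{-1/2}$, and $t^{-K/2}\le\psi_t$. Finally, the second moment of $\mathrm{Beta}(s+1,N-s+1)$ about $s/N$ is at most $C/N$ for all $s$. ∎

## Appendix B: Convergence without time trends

We prove Theorem 1. Draw an independent sequence of outcomes for each group in advance, and give the $k$th entry to the $k$th patient of that group. The strong law and the law of the iterated logarithm hold for each sequence.

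We also use Lévy's extension of the Borel–Cantelli lemma (Williams, 1991, Section 12.15). For adapted events, it states that almost surely their number is finite exactly when the sum of their conditional probabilities is finite. If both diverge, the ratio of the two partial sums tends to one.

**Every group is sampled infinitely often.** In the normal model, all groups eventually become nonempty because equal randomization is used until then. In both models, each $\nu_{i,t}$ converges weakly. If $N_{i,t}\to\infty$, the limit is the point mass at $\theta_i^*$, by (3). Otherwise $\nu_{i,t}$ is eventually constant and has a positive density on $\Theta$.

In the second case, the limit of $\nu_t$ gives positive mass to the open set $\{\theta_i>\max_{j\ne i}\theta_j\}$, on which $\gamma>0$. By (2), $\liminf p_{i,t}>0$. Since $\pi_{i,t}\ge\min(p_{i,t},1/m)$, Lévy's lemma shows that this case has probability zero. All sample means are therefore consistent, and Lemma 1 applies for large $t$.

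**Equal means.** As in Hannan and Quinn (1979), we compare an iterated logarithm with a logarithmic penalty. Let $i^*$ be a largest group at time $t$, and take $x=\bar Y_{i^*,t}$ in (1). The function $N^{-1}\log\log N$ is eventually decreasing, so the law of the iterated logarithm gives, for large $t$,
$$
L_t\le C\sum_{i\ne i^*}N_{i,t}(\bar Y_{i,t}-\bar Y_{i^*,t})^2\le C\sum_{i\ne i^*}\log\log N_{i,t}.
$$
Since $N_{i^*,t}\ge t/m$, Lemma 1(i) yields
$$
B_t\le C\prod_{i\ne i^*}N_{i,t}^{-1/2}(\log N_{i,t})^C\to0.
$$
Hence $\pi_t\to u$ and $N_{i,t}/t\to1/m$. A second application of Lemma 1(i) gives
$$
w_t\le t^{-\kappa/2}(\log t)^{C}\quad\text{for all large }t,\text{ almost surely.}\tag{4}
$$
These arguments remain valid if the allocations and outcomes of finitely many initial patients are prescribed.

**The sharp rate.** Let $r=0$ and $k=\lfloor n/m\rfloor$. Let $z_n\in\mathbb R^m$ have entries
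$$
z_{i,n}=\frac{\bar Y_{i,n}-\theta_i^*}{\sqrt{2\sigma^2k^{-1}\log\log k}}.
$$
By the equicontinuity in the functional law of Strassen (1964), a centered partial sum changes by $o(\sqrt{k\log\log k})$ when its length changes from $k$ to $k\{1+o(1)\}$. Up to $o(1)$, the vector $z_n$ is therefore a normalized sum of $k$ independent and identically distributed vectors.

Let $\eta$ be the vector with $\eta_1=K/m$ and $\eta_i=-1/m$ for $i\ne1$. Apply the law of the iterated logarithm in a countable dense set of directions that includes $\eta/\|\eta\|$. This shows that $\limsup\|z_n\|\le1$ and that $z_n\to\eta/\|\eta\|$ along a subsequence. A Taylor expansion of $d$ gives
$$
L_n=\Big\{\omega\sum_i(z_{i,n}-\bar z_n)^2+o(1)\Big\}\log\log n,
$$
where $\bar z_n$ is the average entry of $z_n$. By Lemma 1, $w_n\asymp n^{-K/2}e^{L_n}$, which proves the upper bound. Along the subsequence, $L_n/\log\log n\to\omega$, and $p_{1,n}\to1$ by Lemma 1(ii). There $\|\pi_n-u\|\asymp w_n$, which proves the lower bound.

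**A unique best group $j$.** Here $\int\gamma\,\mathrm d\nu_t\to\gamma(\theta^*)>0$. Thus $B_t\asymp\psi_te^{L_t}$ and $p_{j,t}\to1$, so that $N_{j,t}\ge t/(2m)$ eventually. It follows that $L_t\ge c\sum_{i\ne j}N_{i,t}$ and $\psi_t\asymp\prod_{i\ne j}N_{i,t}^{-1/2}$. Hence $B_t\to\infty$, $\pi_{j,t}\to1$ and $\bar Y_t\to\theta_j^*$. Writing $d_i=d(\theta_i^*,\theta_j^*)$, we obtain
$$
\log B_t=\sum_{i\ne j}N_{i,t}\{d_i+o(1)\}.\tag{5}
$$

Fix $i\ne j$ and a small $\epsilon>0$. By (2) and (3), for large $t$,
$$
c_\epsilon\,\nu_{i,t}\big([\theta_j^*+\epsilon,\theta_j^*+2\epsilon]\big)\le p_{i,t}\le C\,\nu_{i,t}\big([\theta_j^*-\epsilon,\infty)\big)+Ce^{-c\epsilon^2t}.
$$
For a nondegenerate interval with left endpoint $x\in\Theta$ above $\theta_i^*$, Laplace's method gives $\nu_{i,t}$-mass $\exp[-N_{i,t}\{d(\theta_i^*,x)+o(1)\}]$. Use $N_{i,t}=o(t)$, let $\epsilon\to0$, and bound $1-w_t$ by means of (5). This gives
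$$
\pi_{i,t}=\exp[-N_{i,t}\{d_i+o(1)\}].
$$

If $0<a<d_i$, then $\sum_t\pi_{i,t}\mathbb 1\{N_{i,t}\ge a^{-1}\log t\}<\infty$. Lévy's lemma gives $N_{i,n}\le a^{-1}\log n+O(1)$.

Now let $a>d_i$, and suppose that $N_{i,n}\le a^{-1}\log n$ for infinitely many $n$. For all large such $n$, we have $\sum_{n/2\le t<n}\pi_{i,t}\ge n^c$. This contradicts $N_{i,n}\sim\sum_{t<n}\pi_{i,t}$. ∎

## Appendix C: Comparison with equal randomization

For fixed $y$, the weight $w_t$ is a function of the first $t$ allocations. We bound this function under $U$, where there is no feedback, and then transfer the bound to the adaptive design.

**Lemma 2.** *Let $K\ge1$ and $0<\beta<\beta_0$. For all $n\ge2$ and all $y$ admissible from $n$,*
$$
\mathbb E_U\max_{n\le t\le2n}w_t^\beta\le Cn^{-\beta\kappa/2}(\log n)^3.
$$

*Proof.* We may assume that $n$ is large. We construct a random variable $G\ge0$ with $\mathbb E_Ue^{\beta G}\le C(\log n)^2$ such that, for $n\le t\le2n$,
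$$
\max_i|N_{i,t}-t/m|\le\sqrt{nG},\qquad\text{and}\qquad L_t\le G\ \text{ whenever }N_*\ge t/(2m).\tag{6}
$$
This suffices, for the following reason. If $G\le(\kappa/2)\log n$, then $N_*\ge t/(2m)$, and all group means are within $C\sqrt{(\log n)/n}$ of $\bar y_t$. Lemma 1(i) or (iii) then gives $w_t\le Cn^{-\kappa/2}e^G\log n$. The same inequality holds for larger $G$ because $w_t\le1$. Raising it to the power $\beta$ and taking expectations proves the lemma.

*Binomial model.* Let $\hat q_s$ be the empirical distribution of the allocations of the first $s$ patients with $y_t=1$. Put $\Gamma_1(s)=s\,\mathrm{KL}(\hat q_s\|u)$ and $\Gamma_1(0)=0$. Define $\Gamma_0$ in the same way from the patients with $y_t=0$. If there are $s$ successes among the first $t$ patients, the chain rule for relative entropy gives
$$
\Gamma_1(s)+\Gamma_0(t-s)=L_t+t\,\mathrm{KL}\big((N_{i,t}/t)_i\,\big\|\,u\big).
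$$
Let $G=\max\Gamma_1+\max\Gamma_0$, with the maxima taken over the arguments reached by time $2n$. Pinsker's inequality gives (6). The two maxima are independent under $U$.

Agrawal (2020, Theorem I.3) proves the following for the empirical distribution $\hat q$ of $s$ independent draws from a distribution $q$ on $K+1$ points:
$$
\mathbb E\,e^{\alpha s\,\mathrm{KL}(\hat q\|q)}\le(1-\alpha)^{-K}\qquad(0\le\alpha<1).
$$
Choose $\alpha<1$ with $\alpha^2>\beta$. The sequence $\hat q_s$ is a reverse martingale, and $\exp\{\alpha s_0\mathrm{KL}(\cdot\|u)\}$ is convex for each integer $s_0\ge1$. By Doob's inequality,
$$
U\Big(\max_{s_0\le s\le s_0/\alpha}\Gamma_1(s)>x\Big)\le(1-\alpha)^{-K}e^{-\alpha^2x}.
$$
At most $C\log n$ such ranges cover $\{1,\dots,2n\}$. Hence $\mathbb E_Ue^{\beta\max\Gamma_1}\le C\log n$, and likewise for $\Gamma_0$.

*Normal model.* Put $D_{i,t}=N_{i,t}-t/m$ and
$$
T_{i,t}=\sum_{j\le t}\big(\mathbb 1\{A_j=i\}-1/m\big)(y_j-\bar y_{2n}).
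$$
Let $\Xi$ be the largest of the numbers $|D_{i,t}|/\sqrt n$ and $|T_{i,t}|/\sqrt{vn}$ over all $i$ and all $t\le2n$. Hoeffding's maximal inequality gives $U(\Xi>x)\le4me^{-x^2}$. For $n\le t\le2n$ we have $|\bar y_t-\bar y_{2n}|\le\sqrt{2v}$, so
$$
N_{i,t}|\bar Y_{i,t}-\bar y_t|=|T_{i,t}-(\bar y_t-\bar y_{2n})D_{i,t}|\le(1+\sqrt2)\,\Xi\sqrt{vn}.
$$
If $N_*\ge t/(2m)$, this gives $L_t\le6m^2v\,\Xi^2/\lambda^2$. Thus $G=\Xi^2/\beta_0$ has the required properties. ∎

The transfer uses an inequality of the type studied by Kabanov et al. (1986), for which we give a direct proof. Let $P$ be the law of an allocation sequence with conditional probabilities $\pi_t$. Let $P^{(k)}$ follow the same rule for the first $k$ patients and equal randomization afterwards. Put
$$
\chi_t=m\|\pi_t-u\|^2,\qquad V_k=\sum_{t\ge k}\chi_t,\qquad \Lambda_n=\prod_{t<n}m\,\pi_{A_{t+1},t}.
$$

**Lemma 3.** *We have $d_{\mathrm{TV}}(P,P^{(k)})\le9\,\mathbb E_{P^{(k)}}\min(1,\sqrt{V_k})$.*

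*Proof.* By conditioning on the first $k$ allocations, we may take $k=0$, so that $P^{(k)}=U$. Under $U$, the likelihood ratio $\Lambda_t$ is a martingale whose next increment has conditional variance $\Lambda_t^2\chi_t$.

For $x\in(0,1)$, let $\tau$ be the first $t$ with $|\Lambda_t-1|>x$ or $\chi_0+\dots+\chi_t>x^2$. Then $\mathbb E_U(\Lambda_{n\wedge\tau}-1)^2\le4\,\mathbb E_U\min(V_0,x^2)$. Chebyshev's inequality gives
$$
U(\Lambda_n<1-x)\le U(V_0>x^2)+4\,\mathbb E_U\min(V_0/x^2,1).
$$
Integrate over $x\in(0,1)$, and use $\int_0^1\min(V_0/x^2,1)\,\mathrm dx\le2\min(1,\sqrt{V_0})$. The left side becomes $\mathbb E_U(1-\Lambda_n)^+$, which is the total variation distance for the first $n$ allocations. Let $n\to\infty$. ∎

**Proof of Theorem 3.** Let $\kappa\ge2$, let $y$ be admissible from $k\ge2$, and put $n_j=2^jk$. We use $\chi_t\le mw_t^2$, the subadditivity of $x\mapsto\min(1,\sqrt x)$, and $\min(1,x)\le x^{\beta'}$ for some $\beta'\in(\beta,\beta_0)$. Lemma 2 then gives
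$$
\mathbb E_U\min(1,\sqrt{V_k})\le\sum_{j\ge0}\mathbb E_U\Big(\sqrt{mn_j}\max_{n_j\le t\le2n_j}w_t\Big)^{\beta'}\le Ck^{-\beta(\kappa-1)/2}.\tag{7}
$$
For $P=P_y^b$ we have $P^{(b)}=U$, so Lemma 3 proves the first claim.

For every $\kappa\ge1$, Lemma 2, Markov's inequality and the Borel–Cantelli lemma along the $n_j$ give
$$
w_n\le n^{-\kappa/2+o(1)}\qquad U\text{-almost surely.}\tag{8}
$$
Under $P_y^b$, this bound can fail with probability at most $d_{\mathrm{TV}}(P_y^b,U)$. ∎

By (8), $\mathrm{NC}(b)\le\mathrm{TV}(b)$ for every $K\ge1$. To prove Theorem 2, it remains to bound $\mathrm{NC}(b)$ from below. This is done in Appendices D and E.

**Proof of Theorem 4(a).** Let $\kappa\ge2$, and extend the outcomes beyond time $n$ with mean $f(1)$. Let $P_n$, $P_n^{(k)}$ and $U_n$ denote the joint laws of outcomes and allocations. Let $P_\infty$ be the law of the adaptive trial with constant mean $f(0)$.

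Under $P_\infty$, we have $\sum_t\chi_t<\infty$ almost surely by (4). Moreover, $\Lambda_k/\prod_{t<k}(1+\chi_t)$ is a nonnegative martingale, because $m\sum_i\pi_{i,t}^2=1+\chi_t$. Hence $\sup_k\Lambda_k<\infty$ almost surely. For fixed $k$, the law of the first $k$ patients under $P_n$ converges in total variation to that under $P_\infty$, because $f$ is continuous at zero.

Let $\delta_k$ be the supremum over $n$ of the probability that the outcomes are not admissible from $k$. If the interval and the variance bound in Section 3.1 are chosen large enough, the strong law gives $\delta_k\to0$. Indeed, Bernoulli outcomes can be coupled to lie between two identically distributed sequences whose means are the endpoints of $J$. Normal outcomes differ from one identically distributed sequence by bounded amounts.

Apply Lemma 3 and (7) conditionally on the outcomes. For every $M>0$,
$$
d_{\mathrm{TV}}(P_n,P_n^{(k)})\le9\,\mathbb E_{U_n}\big[\Lambda_k\min(1,\sqrt{V_k})\big]\le9\big\{P_n(\Lambda_k>M)+M(\delta_k+Ck^{-c})\big\}.
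$$
Let $n$, then $k$, then $M$ tend to infinity. This shows that $\lim_k\limsup_nd_{\mathrm{TV}}(P_n,P_n^{(k)})=0$. It therefore suffices to prove both claims under $P_n^{(k)}$ for fixed $k$.

Since $P_n^{(k)}\le m^kU_n$, Lemma 2 gives $w_n\to0$ in probability. Next put $\bar\mu_n=n^{-1}\sum_{t\le n}\mu_t$ and $\sigma_n^2=n^{-1}\sum_{t\le n}\mathbb E(Y_t-\bar\mu_n)^2$, so that $\sigma_n^2\asymp1$. Under $P_n^{(k)}$, the allocations after time $k$ are independent, uniform, and independent of the outcomes. Chebyshev's inequality gives $N_{i,n}/n\to1/m$ and $\hat\sigma_i^2-\sigma_n^2\to0$ in probability, and
$$
\bar Y_{i,n}-\bar Y_{0,n}=\frac mn\sum_{k<t\le n}\big(\mathbb 1\{A_t=i\}-\mathbb 1\{A_t=0\}\big)(Y_t-\bar\mu_n)+o_P(n^{-1/2}).
$$
The summands are independent and centered, with bounded fourth moments. The main term has variance $\{2m\sigma_n^2+o(1)\}/n$. Lyapunov's central limit theorem completes the proof. ∎

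## Appendix D: The lower bound for three or more groups

We complete the proof of Theorem 2(a). Let $y$ consist of $\lfloor b/2\rfloor$ failures followed only by successes. Write $S_{i,t}$ and $F_i$ for the numbers of successes and failures in group $i$ at time $t\ge b$. All asymptotic statements refer to $b\to\infty$.

**A chance lead after the burn-in.** Fix $0<\epsilon<1/10$, and define $z>0$ by
$$
2Kz^2/b=\{(K-1)/2+3\epsilon\}\log b.
$$
Recall the vector $\eta$ from Appendix B, which satisfies $\sum_i\eta_i=0$ and $\|\eta\|^2=K/m$. Let $\mathcal E$ be the event that, for all $i$,
$$
\Big|S_{i,b}-\frac b{2m}-z\eta_i\Big|\le\sqrt b\qquad\text{and}\qquad\Big|F_i-\frac b{2m}+z\eta_i\Big|\le\sqrt b.
$$
The two count vectors are independent and multinomial. For each of them, the number of permitted values is of order $b^{K/2}$. By Stirling's formula, each such value has probability $b^{-K/2}\exp[-\{1+o(1)\}Kz^2/b]$. Therefore
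$$
P_y^b(\mathcal E)=b^{-(K-1)/2-3\epsilon+o(1)}.\tag{9}
$$

**The trend amplifies the lead.** Condition on a burn-in in $\mathcal E$, and put $t_1=b+\lceil b^{1-\epsilon}\rceil$. By Kolmogorov's inequality, with probability $1-o(1)$ all martingales $\sum_{b\le j<t}(\mathbb 1\{A_{j+1}=i\}-\pi_{i,j})$ stay within $\pm\sqrt b$ up to time $t_1$. Work on this event, and put $W_t=\sum_{b\le j<t}w_j$.

We show by induction that $1-p_{1,t}\le1/\log b$ for $b\le t\le t_1$. If this holds at all earlier times from $b$ on, then
$$
S_{i,t}=\frac b{2m}+\frac{t-b}m+(z+W_t)\eta_i+O\Big(\frac{W_t}{\log b}+\sqrt b\Big).
$$
All success and failure counts equal $\{1+o(1)\}b/(2m)$. In this region, the partial derivatives of $S/(S+F)$ are $\pm\{1+o(1)\}m/(2b)$. Since $\sqrt b=o(z)$, we obtain, uniformly in $t$,
$$
\bar Y_{i,t}-\bar Y_t=\frac m{2b}(2z+W_t)\{\eta_i+o(1)\}.\tag{10}
$$
Group $1$ thus leads by at least $cz/b$. Lemma 1(ii) gives $1-p_{1,t}\le Cb^{-c}$, which closes the induction.

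Near $1/2$ we have $d(x,x')=\{2+o(1)\}(x-x')^2$. Hence (10) gives
$$
L_t=\{1+o(1)\}\frac{K(2z+W_t)^2}{2b}\ge\Big\{\frac{K-1}2+3\epsilon-o(1)\Big\}\log b.
$$
By Lemma 1(ii), $w_t\ge b^{-1/2+2\epsilon}$ for $b\le t\le t_1$, so $W_{t_1}\ge b^{1/2+\epsilon}$. By (10), group $1$ leads all others by at least $cb^{-1/2+\epsilon}$ at time $t_1$.

**The lead becomes permanent.** Consider the path on which every later patient enters group $1$. Its conditional probability is at least $1-\sum_{t\ge t_1}(1-\pi_{1,t})$, with the sum evaluated along the path. We bound the terms by
$$
1-\pi_{1,t}\le(\rho B_t)^{-1}+(1-p_{1,t}).
$$

Put $R=8^{4m}$. While $N_{1,t}\le Rb$, the group means stay in a fixed compact subset of $(0,1)$, and the lead does not decrease. Thus $L_t\ge cb^{2\epsilon}$ and $\psi_t\ge b^{-K/2}$. By Lemma 1(ii), these times contribute at most $Cb^{1+K/2}\exp(-cb^{2\epsilon})$ to the sum.

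For the remaining times, put $q=\lceil b/(4m)\rceil$, so that $q\le F_i$ for all $i$. The beta density $\phi_i$ of $\nu_{i,t}$ satisfies $\phi_i(x)\le4^{N_{i,t}}(1-x)^q$. Moreover, $\sum_{i\ne1}N_{i,t}\le b$ and $B_t^{-1}=\int_0^1\prod_i\phi_i(x)\,\mathrm dx$. Therefore both $B_t^{-1}$ and $1-p_{1,t}$ are at most
$$
K4^b\int(1-x)^q\,\nu_{1,t}(\mathrm dx)=K4^b\prod_{l=1}^q\frac{F_1+l}{N_{1,t}+1+l}\le K4^b\Big(\frac b{N_{1,t}}\Big)^q.
$$
Summing over $N_{1,t}>Rb$ gives at most $C4^bR^{-q}\le C2^{-b}$.

The path thus has conditional probability $1-o(1)$, and $\pi_{1,t}\to1$ along it. By (9), $\mathrm{NC}(b)\ge b^{-(K-1)/2-3\epsilon+o(1)}$. Since $\epsilon$ was arbitrary, this and Theorem 3 prove Theorem 2(a). ∎

## Appendix E: Failure with two groups

We prove Theorem 4(b) in a slightly stronger form. The allocations and outcomes of a fixed number of initial patients may be prescribed arbitrarily. The constant $c$ does not depend on this initial history, although the required size of $n$ may.

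Let $\xi_j=2A_j-1$ and $g_j=2\pi_{1,j}-1=w_j(2p_{1,j}-1)$, so that $g_{j-1}$ is the conditional mean of $\xi_j$. Define
$$
D_t=\sum_{j\le t}\xi_j,\qquad X_t=\sum_{j\le t}\xi_j(Y_j-\bar Y_t)=\frac{2N_{0,t}N_{1,t}}t(\bar Y_{1,t}-\bar Y_{0,t}).
$$
Put $\bar\mu_t=t^{-1}\sum_{j\le t}\mu_j$. Fix a compact interval $J'\subset\Theta$ that contains $J$ in its interior.

**The trial starts out balanced.** We claim that there are $\epsilon\in(0,\epsilon_0)$ and $C_1$ with the following property. For $s=\lfloor\epsilon n\rfloor$ and all large $n$, with probability at least $1/2$,
$$
|D_s|\le C_1\sqrt n,\qquad|X_s|\le C_1\sqrt n,\qquad|\bar Y_s-\bar\mu_s|\le C_1/\sqrt n.\tag{11}
$$
We choose a small $\zeta$, a large $M\ge1$, a small $\epsilon$ and a large $k$, in this order. Only $k$ depends on the initial history. Put
$$
\ell_t=M+\tfrac14\log\min(t,n/t),\qquad T_t=\sum_{j\le t}\xi_j\{Y_j-f(0)\},\qquad W_t=\sum_{j<t}w_j.
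$$

Consider the three martingales that start after the initial history and have increments
$$
Y_j-\mu_j,\qquad\xi_j-g_{j-1},\qquad\xi_j\{Y_j-f(0)\}-g_{j-1}\{\mu_j-f(0)\}.
$$
The increments are conditionally sub-Gaussian with a fixed parameter. Apply the exponential maximal inequality on dyadic blocks. The probability that one of the martingales exceeds $\zeta\sqrt{t\ell_t}$ in absolute value at some $t\le n$ is at most
$$
C\sum_{i:\,2^i\le n}e^{-c\zeta^2\ell_{2^i}}\le C_\zeta\,e^{-c\zeta^2M}.
$$
Choose $M$ so that this is at most $1/4$. By (4) and the continuity of $f$ at zero, every sufficiently large fixed $k$ satisfies $\Pr(W_k\le k^{3/4})\ge3/4$ for all large $n$. We work on the intersection of these two good events, and take $n\ge k^2$.

We show by induction that $w_t\le C_0t^{-1/2}e^{\ell_t}$ for $k\le t\le s$. Here $C_0$ is the constant supplied by Lemma 1(i) for group means in $J'$ and $N_*\ge t/4$. If the bound holds at all earlier times from $k$ on, summation gives
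$$
W_t\le Ce^M\min\{t^{3/4},(tn)^{1/4}\}.
$$
For large $k$, the initial history contributes at most $\zeta\sqrt t$ to each of the three sums. Using the Lipschitz property of $f$, we obtain
$$
|D_t|\le W_t+2\zeta\sqrt{t\ell_t},\qquad|\bar Y_t-\bar\mu_t|\le2\zeta\sqrt{\ell_t/t},\qquad|T_t|\le C\frac tnW_t+2\zeta\sqrt{t\ell_t}.
$$
For small $\epsilon$ and large $k$, it follows that $W_t\le t/2$, $|D_t|\le t/2$ and $|\bar Y_t-f(0)|\le1$. Since $X_t=T_t-\{\bar Y_t-f(0)\}D_t$ and $|\bar\mu_t-f(0)|\le Ct/n$,
$$
|X_t|\le5\zeta\sqrt{t\ell_t}+C\frac tnW_t\le5\zeta\sqrt{t\ell_t}+Ce^M\epsilon^{3/4}\sqrt t\le6\zeta\sqrt{t\ell_t},
$$
where the last step holds by the choice of $\epsilon$.

Both groups therefore have size at least $t/4$, and for large $k$ both means lie in $J'$. By the choice of $\zeta$, we get $L_t\le CX_t^2/t\le\ell_t$. Lemma 1(i) closes the induction. At $t=s$, the quantity $\ell_s$ is bounded and $W_s\le Ce^M\sqrt n$, which gives (11).

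**The feedback takes over.** Condition on a history that satisfies (11). Since $f$ is strictly increasing, there are $\epsilon'\in(\epsilon,\epsilon_0)$ and $\delta>0$ with
$$
\frac1{\epsilon'}\int_0^{\epsilon'}f(x)\,\mathrm dx\le f(\epsilon)-2\delta.
$$
Put $s'=\lfloor\epsilon'n\rfloor$ and $\alpha=\epsilon'-\epsilon$.

Let $a$ be a constant to be chosen, and let $P$ be the conditional law of the trial. Let $\tilde P$ be the law under which the outcome of each patient $j\in(s,s']$ has mean $\mu_j+a\xi_j/\sqrt n$ given the allocation. Each factor of $\mathrm d\tilde P/\mathrm dP$ has conditional second moment at most $e^{Ca^2/n}$ under $P$. By the Cauchy–Schwarz inequality, every event $\mathcal E$ satisfies
$$
P(\mathcal E)\ge e^{-Ca^2}\tilde P(\mathcal E)^2.\tag{12}
$$

Put $Y_j'=Y_j-\mu_j-a\xi_j/\sqrt n$. Consider the four $\tilde P$-martingales on $(s,s']$ with increments
$$
Y_j',\qquad\xi_jY_j',\qquad\xi_j-g_{j-1},\qquad(\xi_j-g_{j-1})\mu_j.
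$$
Their conditional variances are bounded independently of $a$. Let $\mathcal E$ be the event that all four stay within $\pm C_2\sqrt n$. By Kolmogorov's inequality, $\tilde P(\mathcal E)\ge1/2$ for a suitable $C_2$. By (12), $P(\mathcal E)$ is bounded away from zero for each fixed $a$.

The rest of this step is deterministic on $\mathcal E$. Its constants do not depend on $a$, provided $n$ is large in terms of $a$. For $s\le t\le s'$, both groups have size at least $s/4$, their means lie within $o(1)$ of $J$, and $\bar Y_t=\bar\mu_t+o(1)$. For a suitable $C_3$, it follows that $\delta\le\mu_j-\bar Y_t\le C_3$ for all $j>s$. Enlarging $C_3$ if necessary, we have
$$
\begin{aligned}
X_t&=X_s-(\bar Y_t-\bar Y_s)D_s+\sum_{s<j\le t}\xi_j(Y_j-\bar Y_t)\\
&\ge-C_3\sqrt n+\frac{a(t-s)}{\sqrt n}+\sum_{s<j\le t}g_{j-1}(\mu_j-\bar Y_t).
\end{aligned}\tag{13}
$$

In this range $L_t\asymp X_t^2/n$ and $\psi_t\asymp n^{-1/2}$. By Lemma 1(ii), there is $x_0\ge C_3$ such that $X_t\ge x_0\sqrt n$ implies $p_{1,t}\ge3/4$. Lemma 1 therefore gives
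$$
\begin{aligned}
g_t&\ge c\min\big(1,\,n^{-1/2}e^{cX_t^2/n}\big)&&\text{if }X_t\ge x_0\sqrt n,\\
|g_t|&\le C_4/\sqrt n&&\text{if }|X_t|\le x_0\sqrt n.
\end{aligned}\tag{14}
$$
In particular, $g_t\ge-C_4/\sqrt n$ whenever $X_t\ge-C_3\sqrt n$. Take $a\ge2C_3C_4$. Induction on $t$ in (13) then gives
$$
\frac{X_t}{\sqrt n}\ge z_t:=-C_3+\frac{a(t-s)}{2n}+\frac\delta{\sqrt n}\sum_{s\le j<t}g_j^+\qquad(s\le t\le s').
$$

The sequence $z_t$ is increasing. By (14), for each integer $l\ge x_0$ it spends at most $C(\sqrt n+ne^{-cl^2})$ steps in $[l,l+1)$. Choose an integer $x_1\ge x_0$ with $C\sum_{l\ge x_1}e^{-cl^2}\le\alpha/4$. Then enlarge $a$ so that $z_t$ reaches $x_1$ within $\alpha n/4$ steps.

It follows that $z_t\ge n^{1/4}$ after at most $\alpha n/2+O(n^{3/4})$ steps. At least $\alpha n/4$ steps then remain, and $g_t\ge c$ at each of them. Hence $X_{s'}\ge cn$, and so $\bar Y_{1,s'}-\bar Y_{0,s'}\ge c$.

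**The allocation locks in.** At time $s'$ we also have $\bar Y_{0,s'}\le\bar Y_{s'}\le\mu_j-\delta$ for all $j>s'$. With probability $1-o(1)$, the later outcomes satisfy
$$
\max_{s'\le t\le n}\Big|\sum_{s'<j\le t}(Y_j-\mu_j)\Big|\le n^{2/3}.
$$
Condition on such outcomes. As long as only group $1$ receives patients, its mean is within $o(1)$ of a weighted average of $\bar Y_{1,s'}$ and the later $\mu_j$. It therefore stays in $J'$ and exceeds the control mean by a constant.

Lemma 1(ii) gives $1-w_tp_{1,t}\le e^{-cn}$ at all these times. By a union bound, no patient after time $s'$ enters the control group, with probability at least $1-ne^{-cn}$. Multiplying the probabilities from the three steps proves Theorem 4(b). ∎

**Proof of Theorem 2(b).** Fix $b$ and a strictly increasing linear function $f$ with values in $(0,1)$. Its range may be arbitrarily short. We choose $0=n_0<n_1<\cdots$ recursively, and let the outcomes be independent Bernoulli variables with mean $f(t/n_j)$ for $n_{j-1}<t\le n_j$.

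There are only finitely many histories of length $n_{j-1}$. By the result just proved, we can choose $n_j$ so large that $\pi_{1,n_j}\ge1-1/j$ has conditional probability at least $c$ given each of them. Lévy's lemma then gives $\limsup_n\pi_{1,n}=1$ almost surely.

By Fubini's theorem, almost every outcome sequence $y$ satisfies $P_y^b(\limsup_n\pi_{1,n}=1)=1$. Hence $\mathrm{NC}(b)=1$, and (8) gives $\mathrm{TV}(b)=1$. ∎
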